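# How Little Does a Transformer Need to Find the Hidden Factor? A Short Proof on a Synthetic Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu et al. (2023) study an in-context task in which labels are a random renaming of one hidden factor of the images. Their main theorem says that, given a perfect in-weights component, three more Transformer layers with one head per factor recover the hidden factor and predict the query label with specified scores. We give a simpler proof of a sharp form of this theorem. Two layers with one head each compute the joint posterior of the factor and the label, up to scale. The proof needs one binary encoding and one ReLU identity, and it requires no calculation of error probabilities. We also show that the score formulas printed in the original theorem exceed, for some parameters, what any predictor can achieve, so the literal statement cannot be proved. Our network is optimal for all parameters, and therefore meets each printed score whenever that score is attainable.

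## 1 Introduction

In-context learning is the ability of a model to infer a task from the examples in its prompt. Fu et al. (2023) ask how this ability depends on representation. They distinguish the *in-weights component*, which describes a single image, from the *in-context component*, which identifies the factor that generates the labels. Their Proposition 3.3 expresses the claim that the second is cheap to obtain once the first is perfect.

Their argument has two parts. They first build a three-layer network that matches patterns, selects a factor and copies a label. They then estimate its scores by enumerating ties between factors and combining successive predictions. In this paper we ask whether *a single test can both select the factor and predict the label*.

It can. **Append a candidate label to the context, and test whether the resulting label sequence is a renaming of the values of a factor.** With a simple weighting, the outcomes form the posterior table of factor and label. Its row sums give the factor, and its column sums give the label.

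### 1.1 Main conclusions

(i) Given a perfect in-weights component, two single-head layers achieve the best possible value of both scores, at every context length.

(ii) This proves the original proposition in every instance in which it is true, with the same order of width and one layer fewer.

(iii) The original formulas are not always true. With two binary factors and one example, they promise to identify the factor with probability $7/8$, whereas the optimum is $1/2$.

### 1.2 Contributions

- We give a self-contained proof (Appendix B) that removes the per-factor heads, the label-copying layer and the enumeration of ties.
- We replace the printed scores by the optimal scores.
- We separately examine the printed formulas (Appendix C). The main proof does not use this analysis.

## 2 Problem Design

This section fixes the data, the model and the scores. We write $m=n_e$ for the number of factors, $v=n_v\ge2$ for the number of values per factor, and $[n]=\{1,\dots,n\}$.

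### 2.1 Dataset construction

We use the setting $D_{\rm rnd}$, with the sampling model of the original performance analysis. Image $x_t$ has factor values $x_t^e\in[v]$ for $e\in[m]$. These values, a hidden factor $e^*\in[m]$ and a permutation $\pi$ of $[v]$ are all independent and uniform. The labels are
$$y_t=\pi(x_t^{e^*}).$$
The model reads the tokens $x_1,y_1,\dots,x_L,y_L$. With $i$ in-context samples, the query is $x_{i+1}$.

### 2.2 Model

We use the relaxed causal Transformer of Fu et al. (2023, Definition 3.1), in which softmax is replaced by the identity. A head updates the hidden state of token $s$ by
$$\mathbf h_s\leftarrow\mathbf h_s+\sum_{s'\le s}\langle \mathbf W_Q\mathbf h_s,\mathbf W_K\mathbf h_{s'}\rangle\,\mathbf W_O\mathbf W_V\mathbf h_{s'}.$$
We call the inner product the *attention weight*. A layer consists of attention followed by the MLP update $\mathbf h\leftarrow\mathbf h+\mathbf W_2\operatorname{Relu}(\mathbf W_1\mathbf h)$.

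**Definition 2.1 (Perfect in-weights component).** For each factor $e$, some linear map sends the representation of an image $x$ to a vector $\phi_e(x)$ such that $\langle\phi_e(x),\phi_e(\tilde x)\rangle=\mathbf 1[x^e=\tilde x^e]$ for all images $x,\tilde x$.

Fixing an image $\tilde x$ with $\tilde x^e=u$ shows that $\mathbf 1[x^e=u]$ is a linear function of the representation. Our layers read their input only through linear maps, so we may use these indicators as coordinates. In the block layout assumed in the original proof, the tokens of pair $t$ at layer $k$ are then
$$\text{image: }(\mathbf f_t,\mathbf 0,\mathbf p_t,\mathbf 0),\qquad\text{label: }(\mathbf 0,\mathbf l_t,\mathbf p_t,\mathbf 0).\tag{1}$$
Here $\mathbf f_t(e,u)=\mathbf 1[x_t^e=u]$, $\mathbf l_t(c)=\mathbf 1[y_t=c]$, and $\mathbf p_t\in\mathbb R^L$ is the one-hot position. The last block is workspace. The constant $1$ is a linear function of every token, namely the sum of its position coordinates.

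### 2.3 Evaluation framework

**Sequence representation score.** This is the probability that a linear probe on the query token identifies $e^*$.

**In-context learning score.** This is the accuracy on $y_{i+1}$ minus the accuracy with no examples. The latter is $1/v$ for every predictor.

**Optimal scores.** We write $\mathrm{srs}_i^*$ and $\mathrm{cls}_i^*$ for the largest values of the two scores over *all* rules, possibly randomized, that see $(x_1,y_1,\dots,x_i,y_i,x_{i+1})$. No network or probe can exceed them.

### 2.4 Comparison with the original construction

Proposition 3.3 of Fu et al. (2023) allows $m$ or more heads and hidden size $O(mv+L)$. It asserts a score $\mathrm{srs}_i$ at layer $k+2$ and a score $\mathrm{cls}_i$ at layer $k+3$. With $r=1-1/v$ and $q_{ij}=(v-1)^{i-j}/v^i$, these are defined by
$$s_i=1-\sum_{j=0}^i\binom ij\sum_{b=2}^m\binom mb\frac{b-1}{b}\,q_{ij}^b(1-q_{ij})^{m-b},$$
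$$\mathrm{srs}_0=s_0,\qquad \mathrm{srs}_i=(1-\mathrm{srs}_{i-1})s_i+\mathrm{srs}_{i-1},\qquad \mathrm{cls}_i=(r-r^i)\,\mathrm{srs}_i.\tag{2}$$
We read these as guaranteed lower bounds. They cannot be identities, since $\mathrm{cls}_0<0$ while the actual score at $i=0$ is zero by definition.

Table 1: The two constructions, both of hidden size $O(mv+L)$.

| | Fu et al. (2023) | This paper |
|---|---|---|
| Added layers | 3 | 2 |
| Heads per layer | $m$ | 1 |
| Attention weights depend on | content and position | position only |
| Factor and label | selected, then copied | marginals of one table |
| Performance analysis | enumeration of ties and a recursion | Bayes' rule |
| Scores | formulas (2), not always attainable | optimal |

We retain two ideas of Fu et al.: comparing the equality patterns of factors and labels, and storing matches as binary digits. They encode the matches of each sample separately. We encode the whole pattern in one integer and include the candidate label in it, which makes a copying stage unnecessary.

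The later conference version (Fu et al., 2024) also describes a construction with three added layers, and we know of no simpler published argument. Our statement numbers and comments on (2) refer to the 2023 version.

## 3 Results

Section 3.1 gives the main theorem. Section 3.2 compares it with the printed formulas.

### 3.1 How two layers solve the problem

**Key points.** **1) One consistency test yields both outputs. 2) A network that computes the posterior needs no separate performance estimate.**

**Theorem 3.1.** *Consider $D_{\rm rnd}$, and suppose layer $k$ has a perfect in-weights component, in the form (1). There are two further causal layers, with one head each and with hidden size and MLP width $O(mv+L)$, that have the following property. For every $0\le i<L$, the query token at layer $k+2$ holds a table $T$ that is a positive multiple of*
$$\big(\mathbb P(e^*=e,\ y_{i+1}=c\mid x_1,y_1,\dots,x_i,y_i,x_{i+1})\big)_{e\in[m],\,c\in[v]}.$$
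*The linear classifiers*
$$\hat e=\arg\max_e\sum_cT(e,c),\qquad \hat y=\arg\max_c\sum_eT(e,c)$$
*attain $\mathrm{srs}_i^*$ and $\mathrm{cls}_i^*$, respectively, however ties are broken.*

**Proof sketch.** Encode the equality pattern of a word by a binary integer. The first layer computes the digits contributed by each token. The second adds them up and tests whether the code of factor $e$ equals the code of the labels followed by $c$. Weighting each successful test in proportion to the number of compatible permutations gives the posterior. The complete proof is in Appendix B.

**The theorem covers every true instance of the original proposition.** Extra heads can be set to zero, and a layer with zero weights is the identity. Our network therefore fits the original architecture, with the probe at layer $k+2$ and the prediction at layer $k+3$. If any model reaches either score in (2) for given $(m,v,i)$, then by optimality so does ours.

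### 3.2 What the printed formulas guarantee

**Key points.** **1) The formulas (2) can exceed the optimum. 2) The one-step quantity $s_i$ is a valid bound after an index shift, and $\mathrm{cls}_i$ is valid in an explicit range.**

**Proposition 3.2.** *Let $m,v\ge2$, and let $S(i,d)$ be the number of partitions of $[i]$ into $d$ nonempty blocks.*

*(a) The optimal sequence representation score is*
$$\mathrm{srs}_i^*=\frac1m\sum_{d=0}^{\min(i,v)}S(i,d)\left[1-\left(1-\frac{v!}{(v-d)!\,v^i}\right)^m\right].$$

*(b) For all sufficiently large $i$, $\mathrm{srs}_i>\mathrm{srs}_{i+1}^*\ge\mathrm{srs}_i^*$. If $v=2$ and $m\ge4$, then also $\mathrm{cls}_i>\mathrm{cls}_i^*$ for all sufficiently large $i$.*

*(c) For every $i$, $\mathrm{srs}_{i+1}^*\ge s_i$. If $(v-1)^i\ge(m-1)\,v\cdot v!$, then $\mathrm{cls}_i^*\ge r-r^i\ge\mathrm{cls}_i$.*

The proof is in Appendix C. For six factors with ten values each, the condition in (c) holds for all $i\ge9$.

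**The smallest counterexample can be checked by hand.** For $m=v=2$, formula (2) gives $s_0=1/2$, $s_1=3/4$ and $\mathrm{srs}_1=7/8$. One labeled example says nothing about $e^*$, so the optimum is $1/2$. Revealing the query label as well does not repair the claim. With two labeled examples, both factors remain equally likely with probability $1/2$, so the optimum is $3/4$.

**The recursion causes the overestimate.** It is equivalent to $1-\mathrm{srs}_i=\prod_{j\le i}(1-s_j)$. This treats successive guesses as independent and counts a success if any one of them is right. A probe must commit to a single guess.

## 4 Limitation

We do not prove (2) for all parameters, because it is false. Like the original result, ours concerns the existence of weights, assumes linear attention and exact arithmetic, and says nothing about training. Our codes have $O(L^2)$ bits, whereas the original per-sample codes have $O(L)$ bits. Neither statement restricts precision.

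## 5 Conclusion

Given a perfect in-weights component, the task reduces to comparing equality patterns. Two single-head layers perform this comparison and obtain the posterior. The central conclusion of Fu et al. therefore holds with a smaller network, a shorter proof and the best possible scores.

## References

Yu Bai, Fan Chen, Huan Wang, Caiming Xiong, and Song Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *arXiv:2306.04637*, 2023.

Brenda S. Baker. A theory of parameterized pattern matching: Algorithms and applications. In *STOC*, 1993.

Meir Feder and Ruediger Urbanke. Learning source structure: Bayesian prediction with Transformers. *arXiv:2610.18725*, 2026.

Jingwen Fu, Tao Yang, Yuwang Wang, Yan Lu, and Nanning Zheng. How does representation impact in-context learning: A exploration on a synthetic task. *arXiv:2309.06054*, 2023.

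Jingwen Fu, Tao Yang, Yuwang Wang, Yan Lu, and Nanning Zheng. Breaking through the learning plateaus of in-context learning in Transformer. In *ICML*, 2024.

Richard M. Karp and Michael O. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31(2):249–260, 1987.

Tom M. Mitchell. Generalization as search. *Artificial Intelligence*, 18(2):203–226, 1982.

Jianzhe Wei, Siyu Chen, Jianliang He, and Zhuoran Yang. How Transformers learn causal structures in-context: Explainable mechanism meets theoretical guarantee. In *ICLR*, 2026.

Sang Michael Xie, Aditi Raghunathan, Percy Liang, and Tengyu Ma. An explanation of in-context learning as implicit Bayesian inference. In *ICLR*, 2022.

Chulhee Yun, Srinadh Bhojanapalli, Ankit Singh Rawat, Sashank J. Reddi, and Sanjiv Kumar. Are Transformers universal approximators of sequence-to-sequence functions? In *ICLR*, 2020.

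## A Other related work

The closest work is discussed in Section 2.4. The works below supply related ideas, but no result of theirs is used in our proofs.

**Bayesian accounts of in-context learning.** Xie et al. (2022) interpret in-context learning as inference about a latent variable, and Feder & Urbanke (2026) use the exact Bayes predictor as a reference for trained Transformers. Bai et al. (2023) construct Transformers that select among algorithms. Wei et al. (2026) construct two-layer Transformers that perform Bayesian model averaging over causal structures.

**Matching and encoding.** Matching words up to a renaming of symbols is the parameterized matching of Baker (1993). Comparing words through integer codes is familiar from Karp & Rabin (1987), and Yun et al. (2020) use attention to encode a whole context in a scalar. Keeping all consistent hypotheses is the version-space method of Mitchell (1982). Lemma B.1 below is a variant of the standard three-ReLU hat function.

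## B Proof of Theorem 3.1

For a word $z\in[v]^t$ with $t\le L$, define
$$\operatorname{code}(z_1,\dots,z_t)=\sum_{1\le a<b\le t}2^{Lb+a}\,\mathbf 1[z_a=z_b].$$
The exponents are distinct. Hence two words of length $t$ have the same code exactly when they have the same equality pattern, that is, when a permutation of $[v]$ maps one to the other.

**Lemma B.1 (Gate).** *Let $z$ and $w$ be linear functions of a token, with $z$ integer-valued and $|w|\le M$. Three ReLU units compute $|w|\cdot\mathbf 1[z=0]$.*

*Proof.* Consider
$$\operatorname{Relu}(Mz+w)+\operatorname{Relu}(Mz-w)-2\operatorname{Relu}(Mz).$$
If $z\ge1$, all three arguments are nonnegative and the terms cancel. If $z\le-1$, every term vanishes. If $z=0$, the value is $|w|$. □

There are finitely many input sequences, so a suitable $M$ exists for every gate below.

*Proof of Theorem 3.1.* Each new quantity is written to its own zero block of the workspace, where the residual connections preserve it.

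**Layer 1.** Let the attention weight from a token of pair $t$ to a token of pair $a$ be $2^{Lt+a}\mathbf 1[a<t]$. Like any function of $(t,a)$, this is a bilinear form in $\mathbf p_t$ and $\mathbf p_a$. Take the blocks $(\mathbf f,\mathbf l)$ as the value. Both tokens of pair $t$ receive
$$F_t(e,u)=\sum_{a<t}2^{Lt+a}\mathbf 1[x_a^e=u],\qquad Y_t(c)=\sum_{a<t}2^{Lt+a}\mathbf 1[y_a=c].$$
Using the token's own blocks $\mathbf f,\mathbf l$ and one gate per term, the MLP writes
$$g(e)=\sum_uF_t(e,u)\,\mathbf 1[\mathbf f(e,u)=1]-\sum_cY_t(c)\,\mathbf 1[\mathbf l(c)=1],\qquad n(c)=\mathbf 1[Y_t(c)=0].$$
Thus $g(e)$ equals $F_t(e,x_t^e)$ on the image token and $-Y_t(y_t)$ on the label token. The bit $n(c)$ marks the labels absent from $y_1,\dots,y_{t-1}$, and $R=\sum_cn(c)$ is their number.

**Layer 2.** Use attention weight $1$ and value $g$. The image token of pair $t$ receives the prefix sum
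$$G(e)=\sum_{b\le t}F_b(e,x_b^e)-\sum_{b<t}Y_b(y_b)=\operatorname{code}(x_1^e,\dots,x_t^e)-\operatorname{code}(y_1,\dots,y_{t-1}).$$
At this token, the integer-valued linear function $\Delta(e,c)=G(e)-Y_t(c)$ therefore satisfies
$$\Delta(e,c)=\operatorname{code}(x_1^e,\dots,x_t^e)-\operatorname{code}(y_1,\dots,y_{t-1},c).\tag{3}$$
With two gates per entry, the MLP writes
$$T(e,c)=\mathbf 1[\Delta(e,c)=0]+|R-1|\cdot\mathbf 1[2\Delta(e,c)+n(c)=0].$$
By parity, the second indicator is $1$ exactly when $\Delta(e,c)=0$ and $n(c)=0$.

The blocks $\mathbf f,\mathbf l,\mathbf p,F,Y,g,n,G,T$ occupy $3mv+3v+2m+L$ coordinates. Each MLP has $O(mv)$ units.

**Performance analysis.** Let $t=i+1$. The pair $(e^*,\pi)$ is uniform and independent of the images. By Bayes' rule, the posterior probability of $(e^*,y_t)=(e,c)$ is proportional to the number $N(e,c)$ of permutations that map $(x_1^e,\dots,x_t^e)$ to $(y_1,\dots,y_{t-1},c)$.

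By (3), such a permutation exists exactly when $\Delta(e,c)=0$. It is then forced on the values that occur, and it matches the unused values to the unused labels arbitrarily. This gives the following cases.

| Case | $N(e,c)$ | $T(e,c)$ |
|---|---|---|
| $\Delta(e,c)\ne0$ | $0$ | $0$ |
| $\Delta(e,c)=0,\ n(c)=1$ | $(R-1)!$ | $1$ |
| $\Delta(e,c)=0,\ n(c)=0$ | $R!$ | $1+\lvert R-1\rvert$ |

If $R\ge1$, then $T=N/(R-1)!$. If $R=0$, the middle case does not occur and $T=2N$. So $T$ is a positive multiple of the posterior, and its row and column sums are proportional to the posteriors of $e^*$ and $y_t$.

Given the observed tokens, any guess is correct with probability at most the largest posterior probability. The guesses $\hat e$ and $\hat y$ attain this bound. Averaging over the observed tokens shows that both scores are optimal. □

**Remark.** The probe can also be placed on label token $t$. There $G(e)=\operatorname{code}(x_1^e,\dots,x_t^e)-\operatorname{code}(y_1,\dots,y_t)$, and all factors with $G(e)=0$ admit equally many permutations. The additional gates $\mathbf 1[G(e)=0]$ therefore give the posterior of $e^*$ up to scale.

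## C Proof of Proposition 3.2

Let $V_i$ be the set of factors whose equality pattern on the first $i$ images is that of the labels. Each member of $V_i$ admits the same number of permutations, and the query image is independent of the context and of $e^*$. The posterior of $e^*$ is thus uniform on $V_i$, and
$$\mathrm{srs}_i^*=\mathbb E\big[1/|V_i|\big].\tag{4}$$

**Part (a).** Fix the images and group the factors by the partition of $[i]$ that their values induce. Then $V_i$ is the group containing $e^*$. Averaging $1/|V_i|$ over $e^*$ gives the number of groups divided by $m$.

Each factor independently induces a given partition with $d\le v$ blocks with probability $q=v!/((v-d)!\,v^i)$. That partition therefore occurs with probability $1-(1-q)^m$. Summing over partitions proves (a).

**Part (b).** For $b\ge2$ we have $(b-1)/b\le\binom b2$. Also, $\mathbb E\binom K2=\binom m2q^2$ for $K\sim\mathrm{Bin}(m,q)$. Hence
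$$0\le1-s_i\le\binom m2\sum_{j=0}^i\binom ijq_{ij}^2=\binom m2\rho^i,\qquad\rho=\frac{1+(v-1)^2}{v^2}<1.$$
For fixed $m$ and $v$, the recursion in (2) now gives
$$0\le1-\mathrm{srs}_i=\prod_{j=0}^i(1-s_j)\le\binom m2^{i+1}\rho^{\,i(i+1)/2}=\exp(-\Omega(i^2)).\tag{5}$$
On the other hand, a given non-hidden factor has the same values as the hidden one on $i+1$ images with probability $v^{-i-1}$. By (4), $1-\mathrm{srs}_{i+1}^*\ge\frac12v^{-i-1}$, which exceeds (5) for large $i$. Since $V_{i+1}\subseteq V_i$, we also have $\mathrm{srs}_{i+1}^*\ge\mathrm{srs}_i^*$. This proves the first claim.

Now let $v=2$ and $i\ge1$. Each non-hidden factor lies in $V_i$ independently with probability $q=2^{1-i}$, and each member of $V_i$ admits exactly one permutation. When $|V_i|=2$, the two hypotheses are equally likely, and they disagree on the query with probability $1/2$. Every predictor therefore has error at least
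$$\tfrac14(m-1)q(1-q)^{m-2}=\left(\tfrac{m-1}{2}+o(1)\right)2^{-i}.$$
By (5), reaching $\mathrm{cls}_i$ requires error at most
$$\tfrac12-\mathrm{cls}_i=2^{-i}+(\tfrac12-2^{-i})(1-\mathrm{srs}_i)=(1+o(1))\,2^{-i}.$$
For $m\ge4$ and large $i$, these bounds are incompatible.

**Part (c).** Put $B_e=\{a\le i:x_a^e=x_{i+1}^e\}$. For $B\subseteq[i]$ of size $j$, the number $K_B$ of factors with $B_e=B$ has law $\mathrm{Bin}(m,q_{ij})$. The first $i+1$ labels reveal $B_{e^*}$, so we may guess uniformly among the factors with $B_e=B_{e^*}$. Given the images, this rule has error
$$\sum_{B:K_B\ge2}\frac{K_B}{m}\cdot\frac{K_B-1}{K_B}\ \le\sum_{B:K_B\ge2}\frac{K_B-1}{K_B}.$$
The right side has expectation $1-s_i$. Thus $\mathrm{srs}_{i+1}^*\ge s_i$.

For the last claim, the hypothesis forces $i\ge1$. Consider the following rule. Choose a factor in $V_i$. If the query's value of that factor has appeared, copy its label, and otherwise guess an unused label.

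Applied to $e^*$, this procedure is correct with probability at least $1-r^i+r^i/v$, because the query's value is new with probability $r^i$. By a union bound and the hypothesis, the chosen factor differs from $e^*$ with probability at most
$$\mathbb P(|V_i|\ge2)\le(m-1)\,v!/v^i\le r^i/v.$$
The rule therefore has accuracy at least $1-r^i$, so $\mathrm{cls}_i^*\ge r-r^i$. Finally, $r-r^i\ge\mathrm{cls}_i$, because $r-r^i\ge0$ and $\mathrm{srs}_i\le1$ by (5). □
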